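# Safe at Every Step: Minimax Representation Learning for Low-Rank MDPs with Continuation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for constrained Markov decision processes (CMDPs) usually concern expected utility at the start of an episode. Dangerous histories can then be offset by harmless ones. We study low-rank CMDPs with unknown features in which expected future utility must exceed a threshold *after every history*. Let $d$ be the rank, $A$ the number of actions, $H$ the effective horizon, $\theta$ the Slater margin, and $\mathcal M$ the model class. Our algorithm is exactly safe and $\epsilon$-efficient at all but
$$\widetilde O\big(dAH^2\log|\mathcal M|/(\theta\epsilon)^2\big)$$
steps of an infinite run. It needs no resets, known safe policy, or uncharged samples. A matching lower bound shows that the dependence on all six parameters is optimal up to logarithmic factors. We also show that, without low rank, continuation constraints can be exponentially harder to learn than start-of-episode constraints.

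## 1 Introduction

A CMDP asks an agent to maximize reward while keeping expected utility above a threshold [9]. With unknown features, the agent must also experiment to learn a representation, and these experiments can be unsafe. Zhou et al. [27] make this tension explicit by separating a *return policy* from an exploratory *execution policy*. They bound the regret and hard violation of the latter by $\widetilde O(K^{7/8})$ over $K$ rounds. Their method uses resets and does not charge its roll-in trajectories.

Hard violation prevents one episode from compensating for another, but it allows compensation inside an episode. A policy that drives a robot toward a cliff with small probability can be feasible, because the constraint is evaluated before that choice is made. Mixing a safe policy with an exploratory one relies on this allowance. We ask whether a representation can be learned when the constraint is evaluated again at every step, conditional on everything that has happened.

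Our contributions are the following.

- **Finitely many unsafe steps.** Our algorithm, RATCHET, satisfies the constraint exactly and is $\epsilon$-efficient at all but $\widetilde O(dAH^2\log|\mathcal M|/(\theta\epsilon)^2)$ steps. Its total violation over an infinite run is finite (Theorem 3.1).
- **A matching lower bound.** No learner improves this count by more than logarithmic factors (Theorem 4.1). The two theorems also determine the minimax sample complexity of exploration in unconstrained low-rank MDPs.
- **An exponential separation.** Without low rank, a class that is easy under start-of-episode constraints can require exponentially many failures under continuation constraints. Even at rank two, a margin and persistent probing are necessary (Theorem 4.2).

**Table 1.** Guarantees with unknown features. Values lie in $[0,1]$ and logarithmic factors are omitted. Liu et al. need a class for the state-action features only.

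| Method | Constraint | Exploration charged | Resets | Guarantee |
|---|---|---|---|---|
| Huang and Cheng [15] | none | no | yes | $dAH\log\lvert\mathcal M\rvert/\epsilon^2$ episodes |
| Liu et al. [19] | soft | no | yes | $K^{3/4}$ |
| Zhou et al. [27] | hard | partly | yes | $K^{7/8}$ |
| Corollary 3.2 | hard | yes | optional | $\sqrt K$ |
| Theorems 3.1 and 4.1 | every history | yes | optional | $dAH^2\log\lvert\mathcal M\rvert/(\theta\epsilon)^2$ bad steps |

**Remark on probing.** The current state may be one of a few rare states at which the learned features are wrong. We detect such errors by giving every action a small probability forever. These probes are part of the plan, so they do not break the constraint. Deeper exploration must eventually stop, and low rank makes this possible. All next-state distributions lie below one measure of mass $2d$, so a bonus with finite total mass suffices.

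### 1.1 Related Work

**Constrained RL.** Hard-violation bounds are known for tabular and linear CMDPs [9, 14]. With unknown features, Huang et al. [16] study safe reward-free exploration, and [19, 27] bound regret. These works constrain values at the initial state. Instantaneous constraints [3] restrict the current action rather than the learner's own future utility. Our capped dual search descends from [14, 27], where it is run once per episode.

**Continuation constraints.** Constraints on continuation values are classical in contract theory. The idea of a multiplier that only increases along a history comes from that literature [20]. Zhang et al. [24] and Gan and Mandal [13] study planning under such constraints in known finite models, and the latter prove hardness for stationary policies. Gan et al. [12] learn under related incentive constraints in tabular principal-agent problems. We know of no published learning guarantee for continuation constraints with unknown features.

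**Representation learning and exploration.** We use the one-step-back idea of [2, 21], inverse-gap weighting [1, 10], and tempered posteriors [25]. Our bonus combines pseudo-counts [7, 23], the optimistic terminal state of R-max [8], and a coverability potential [4, 22]. Huang and Cheng [15] obtain near-optimal unconstrained PAC bounds, also by measuring uncertainty through fitted next-state distributions. Our lower bound uses a waiting action, as theirs does, together with the delay state of [18]. Counting bad steps follows Kakade [17].

## 2 Background

Let $\mathcal S$ be a measurable space with a $\sigma$-finite measure $ds$, let $\mathcal A$ be a set of $A$ actions, and put $\mathcal X=\mathcal S\times\mathcal A$. Fix $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The reward and utility $r,g:\mathcal X\to[0,1-\gamma]$ and the threshold $b:\mathcal S\to[-1,1]$ are known. All functions are measurable.

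For a history-dependent policy $\pi$, the discounted values $V^\pi_r$ and $V^\pi_g$ lie in $[0,1]$. We call $\pi$ **safe** if, after every history ending in a state $s$, its continuation utility is at least $b(s)$.

**Assumption 2.1 (Slater's condition).** For a known $\theta\in(0,1]$, some unknown stationary policy $\bar\pi$ satisfies $V_g^{\bar\pi}(s)\ge b(s)+\theta$ for all $s$.

Setting $b(s)=-1$ removes the constraint at $s$. The usual CMDP, with its usual Slater condition, is the case in which $b=-1$ except at an initial state that is never revisited.

**Assumption 2.2 (Low rank and realizability).** The transition density is $P^\star(s'\mid x)=\langle\phi^\star(x),\mu^\star(s')\rangle$, with unknown factors in $\mathbb R^d$ and $\|\phi^\star\|\le1$. It belongs to a known finite class $\mathcal M$ of transition densities.

**Interaction model.** At step $t$ the learner sees $s_t$, draws $a_t\sim\pi_t$, and observes $s'_t\sim P^\star(\cdot\mid x_t)$, where $x_t=(s_t,a_t)$. An independent coin $c_t\sim\mathrm{Bernoulli}(\gamma)$ is then revealed. If $c_t=1$, the episode continues from $s_{t+1}=s'_t$. Otherwise a new episode starts from a state chosen by an arbitrary rule that may depend on the past. The rule $s_{t+1}=s_t'$ gives a single trajectory without resets.

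Let $\mathcal F_t$ contain everything before $a_t$ is drawn, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Put $I_{t,u}=c_t\cdots c_{u-1}$, with $I_{t,t}=1$. The learner's actual continuation values are
$$V_j(t)=\mathbb E_t\sum_{u\ge t}I_{t,u}\,j(x_u),\qquad j\in\{r,g\}.$$

**Definition 2.3.** Step $t$ is *$\epsilon$-good* if the following hold, and *$\epsilon$-bad* otherwise.

- (i) *Safety:* $V_g(t)\ge b(s_t)$.
- (ii) *Efficiency:* $V_r(t)\ge V^\pi_r(s_t)-\epsilon$ for every safe $\pi$ with $V_g^\pi(s_t)\ge V_g(t)$.
- (iii) *Optimality:* if $t$ starts an episode, then $V_r(t)\ge V_r^\pi(s_t)-\epsilon$ for every safe $\pi$.

The restriction in (ii) is needed because even an optimal policy may owe extra utility to an earlier constraint. With $t_k$ the start of episode $k$, define
$$\mathrm{Regret}(K)=\sum_{k\le K}\Big[\sup_{\pi\text{ safe}}V_r^\pi(s_{t_k})-V_r(t_k)\Big]_+,\qquad \mathrm{Violation}_{\rm hard}(K)=\sum_{k\le K}[b(s_{t_k})-V_g(t_k)]_+ .$$

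## 3 Every-Step Safety via a Dual Ratchet

### 3.1 RATCHET Algorithm

Given $\epsilon,\delta\in(0,1]$, set
$$\xi=\frac6\theta,\quad \Lambda=2\xi+3,\quad \omega=\frac{\epsilon}{50\Lambda},\quad \kappa=\frac\omega H,\quad \eta=\frac{\kappa}{4\log(1/\kappa)},\quad \tau=30\omega,\quad \beta=\log\frac{20|\mathcal M|}{\delta}.$$
The tightened threshold is $b_\tau=b+\tau$.

**Model and counts.** The learner maintains
$$\rho_t(P)\propto\prod_{i<t}P(s_i'\mid x_i)^{1/2},\qquad \widehat P_t=\sum_{P\in\mathcal M}\rho_t(P)P,\qquad N_t(s,a)=\sum_{i<t}\widehat P_i(s\mid x_i)\,\pi_i^+(a\mid s).\tag{1}$$
Here $\pi_i^+(\cdot\mid s)$ is the action distribution it would use at step $i+1$ if the episode continued to $s$.

**Bonus.** At an episode start $t$, freeze $\bar P=\widehat P_t$ and $\bar N=N_t$. Planning uses pairs $o=(x,s)$, consisting of the previous state-action pair and the current state. Define
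$$z(o,a)=\min\Big\{1,\Big[\frac{10\beta}{\kappa}\frac{\bar P(s\mid x)}{\bar N(s,a)}-\kappa\Big]_+\Big\},$$
with $z=1$ if $\bar N(s,a)=0$. At the first step of an episode, $o=(\perp,s)$ and $z=0$.

**Planning.** For $q\in\mathbb R^A$, let
$$\operatorname{smax}(q)=\max_{\pi\in\Delta(\mathcal A)}\Big\{\langle\pi,q\rangle+\frac{\Lambda\eta}{A}\sum_a\log(A\pi_a)\Big\}.$$
For $Y\in[0,\xi]$, solve
$$\begin{aligned}
Q(o,a,Y)&=2z(o,a)(1+Y)+(1-z(o,a))\big[r(s,a)+Yg(s,a)+\gamma U((s,a),Y)\big],\\
J(o,Y)&=\operatorname{smax}Q(o,\cdot,Y),\\
W(o,Y)&=\min_{y\in[Y,\xi]}\{J(o,y)-(y-Y)b_\tau(s)\},\\
U(x,Y)&=\int\bar P(s\mid x)\,W((x,s),Y)\,ds .
\end{aligned}\tag{2}$$
Lemma B.2 shows that the solution is convex and differentiable in $Y$. A prime on these functions denotes that derivative. The slope $J'$ is the utility that the plan promises.

**Algorithm 1 (RATCHET).** For $t=1,2,\dots$:

1. If $t$ starts an episode, freeze $(\bar P,\bar N)$, solve (2), and set $o_t=(\perp,s_t)$ and $Y_t^-=0$. Otherwise set $o_t=(x_{t-1},s_t)$ and $Y_t^-=Y_{t-1}$.
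2. Let $Y_t$ be the smallest $y\in[Y_t^-,\xi]$ with $J'(o_t,y)\ge b_\tau(s_t)$, or $\xi$ if there is none.
3. Draw $a_t$ from the maximizer $\pi_t$ in $\operatorname{smax}Q(o_t,\cdot,Y_t)$.
4. Observe $s_t'$ and update (1).

The logarithmic barrier probes each action in inverse proportion to its estimated gap. It also makes the promised utility continuous in $Y$, so no action-gap assumption is needed.

### 3.2 Lifetime Guarantees

**Theorem 3.1 (Every-step guarantee).** Suppose Assumptions 2.1 and 2.2 hold, and let $\iota=\log(H/(\theta\epsilon))$. For any initial-state rule, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\#\{t\ge1:t\text{ is }\epsilon\text{-bad}\}=O\Big(\frac{dAH^2\beta\iota^2}{\theta^2\epsilon^2}\Big),\qquad \sum_{t=1}^\infty[b(s_t)-V_g(t)]_+=O\Big(\frac{dAH^2\beta\iota^2}{\theta\epsilon}\Big).$$
On the same event, for all $K$,
$$\mathrm{Regret}(K)\le K\epsilon+O\Big(\frac{dAH\beta\iota}{\theta^2\epsilon}\Big),\qquad \mathrm{Violation}_{\rm hard}(K)=O\Big(\frac{dAH\beta\iota}{\theta\epsilon}\Big).$$

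The proof, in Appendix C, treats the intercept and slope of the tangent to $W$ as reward and utility certificates. The error in these certificates, beyond a fixed tolerance, is summable over all time.

**Corollary 3.2 (Two specializations).** Each statement holds with probability at least $1-\delta$.

- For $K\ge dAH\beta/\theta^2$, take $\epsilon=\theta^{-1}\sqrt{dAH\beta/K}$. Then regret is $\widetilde O(\theta^{-1}\sqrt{dAH\beta K})$ and hard violation is $\widetilde O(\sqrt{dAH\beta K})$.
- Run the algorithm on a single unconstrained trajectory, simulating the coins internally, and let $V^\star$ be the optimal value. Then $\mathbb E_t\sum_{u\ge t}\gamma^{u-t}r(x_u)\ge V^\star(s_t)-4\epsilon$ at all but $\widetilde O(dAH^2\beta/\epsilon^2)$ steps.

## 4 Lower Bounds via Hidden Contexts

### 4.1 Minimax Optimality

**Theorem 4.1 (Matching lower bound).** There are universal constants $c,C>0$ such that the following holds. Let $d\ge6$, $A\ge4$, $H\ge\log_2d$, $\theta\le1/2$, $\epsilon\le c$, and let $m\ge(dAH/(\theta\epsilon))^C$ be an integer. There is a class of at most $dm$ finite CMDPs with common $r,g,b$, each satisfying Assumptions 2.1 and 2.2, with this property. Without resets, every learner has on some member, with probability at least $1/2$, at least
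$$c\,\frac{dAH^2\log m}{\theta^2\epsilon^2}$$
$\epsilon$-bad steps. The same bound without the factor $\theta^{-2}$ holds for the number of $\epsilon$-suboptimal steps on a single unconstrained trajectory.

With rewards in $[0,1]$ and unnormalized accuracy $\epsilon$, the sample complexity of exploration in this regime is therefore $\widetilde\Theta(dA\log|\mathcal M|/(\epsilon^2(1-\gamma)^4))$. The horizon exponent for tabular MDPs at small $\epsilon$ is three [18, 26].

### 4.2 The Role of the Assumptions

**Theorem 4.2 (Separation).** Let $n,m\ge1$, $H\ge8n$, $0\le\theta\le1/(8n)$, and $\epsilon=1/8$. There is a class of $m+1$ two-action CMDPs, with i.i.d. initial states and a known policy of margin $\theta$ at every state, for which the following hold.

- (a) Suppose that on each member, with probability at least $0.9$, a learner violates (i) or (iii) at no more than $N$ steps. Then $N+10\ge0.03\min\{m,(4n\theta)^{-n}\}$.
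- (b) If $\theta>0$, some learner satisfies (i) and (iii) at all but $O(\theta^{-1}\log(2/\delta))$ *episode starts*, with probability at least $1-\delta$.
- (c) If $n=1$, the class has rank two. On one member, a learner as in (a) chooses an action of value zero in at least $0.6m$ of its first $10m(N+10)$ episodes, in expectation.

Take $m=2^n$, $H=8n$, and $\theta=1/(8n)$. Start-of-episode constraints then cost $O(n)$ failures, while continuation constraints cost $\Omega(2^n)$. Hence Theorem 3.1 cannot follow from a general reduction to ordinary CMDP learning.

With $n=1$ and $\theta=0$, part (a) gives $\Omega(|\mathcal M|)$ failures, so the margin cannot be dropped. By part (c), a learner with $N$ failures must probe at average rate $\Omega(1/(N+1))$ over a period longer than $|\mathcal M|$.

## 5 Conclusion

In a low-rank CMDP, a learner can acquire its representation while violating a continuation constraint only finitely often. We determined the minimax number of unsafe or inefficient steps up to logarithmic factors. One policy both explores and is evaluated, so no distinction between return and execution policies is needed.

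**Limitations.** The result is statistical. The algorithm averages over $\mathcal M$ and plans exactly, and we do not give an implementation from a maximum-likelihood oracle. We assume realizability, one constraint, and a known lower bound on the margin. Theorem 4.1 concerns the number of bad steps, and we do not claim that the cumulative bounds in Theorem 3.1 are optimal.

## Appendix Roadmap

Appendix A controls the model error and the total bonus. Appendix B analyzes the planning equations. Appendix C proves Theorem 3.1 and Corollary 3.2. Appendices D and E prove Theorems 4.1 and 4.2 and use their own local notation.

## A Notation and Auxiliary Concentration

Let $D(p,q)=\int(\sqrt p-\sqrt q)^2\in[0,2]$. This quantity is convex in each argument, obeys data processing, and dominates squared total variation. Its square root is a metric. Pointwise,
$$p\le2q+2(\sqrt p-\sqrt q)^2.\tag{A.1}$$

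Write $D_P(x)=D(P(\cdot\mid x),P^\star(\cdot\mid x))$. Let $f(x)$ be the total variation distance between $\bar P(\cdot\mid x)$ and $P^\star(\cdot\mid x)$, where frozen objects always belong to the current episode. Put
$$D_t=D_{\bar P}(x_t),\quad \widehat D_t=D_{\widehat P_t}(x_t),\quad f_t=f(x_t),\quad z_t=z(o_t,a_t),\quad \mathcal G_t=\sigma(\mathcal F_t,a_t).$$
The rule $\pi_t^+$ is $\mathcal G_t$-measurable. Appendices A–C discard fewer than twenty events, each of probability at most $|\mathcal M|e^{-\beta}=\delta/20$.

**Lemma A.1.** Let $X_i\in[0,B]$ be adapted, with conditional means $\bar X_i$ given the past. Each of
$$\sum_{i\le n}\bar X_i\le2\sum_{i\le n}X_i+2Bu,\qquad \sum_{i\le n}X_i\le2\sum_{i\le n}\bar X_i+Bu$$
holds for all $n$ with probability at least $1-e^{-u}$.

*Proof.* Use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. Apply Ville's inequality to the resulting exponential supermartingales. ∎

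We take $u=\beta$ unless stated otherwise.

**Lemma A.2 (Prediction event).** Outside the discarded events:

- (a) $\sum_t\widehat D_t\le2\beta$;
- (b) $\sum_tD_t\le40H\beta$ and $\sum_t\mathbb E_tD_t\le40H\beta$;
- (c) in every episode, $\sum_a\int\bar N(s,a)f(s,a)^2\,ds\le40\beta$.

*Proof.* Let $\ell_t(P)=\prod_{i<t}\sqrt{P(s'_i\mid x_i)/P^\star(s'_i\mid x_i)}$ and $Z_t=\sum_P\ell_t(P)$. Then $\rho_t=\ell_t/Z_t$, $Z_1=|\mathcal M|$, and $Z_t\ge\ell_t(P^\star)=1$.

(a) We have $\mathbb E[Z_{t+1}\mid\mathcal G_t]=Z_t(1-\frac12\mathbb E_{\rho_t}D_P(x_t))$. Hence $Z_t\exp(\frac12\sum_{i<t}\mathbb E_{\rho_i}D_P(x_i))$ is a supermartingale, and by Ville's inequality it stays below $e^\beta$. Convexity of $D$ gives (a).

(b) Let $\mathbb P_k^P$ be the conditional law of episode $k$ when its frozen policy runs in $P$. The same argument, applied to $Z_{t_k}$, gives
$$\sum_k\mathbb E_{\rho_{t_k}}D(\mathbb P_k^P,\mathbb P_k^{P^\star})\le2\beta.$$
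Since the coins are independent, the last transition of the episode has a law of the form $\lambda_P\otimes P$. The triangle inequality and data processing give, as in [6],
$$\mathbb E_{\lambda_{P^\star}}D_P(x)\le2D(\lambda_{P^\star}\otimes P^\star,\lambda_P\otimes P)+2D(\lambda_P,\lambda_{P^\star})\le4D(\mathbb P_k^P,\mathbb P_k^{P^\star}).$$
By convexity, the episode-level conditional means of the last-step errors sum to at most $8\beta$. Lemma A.1 yields $\sum_t(1-c_t)D_t\le18\beta$. Two more applications to $(1-c_t)D_t$, conditioning on $\mathcal G_t$ and on $\mathcal F_t$, prove (b).

(c) Let $S_t(P)=\sum_{i<t}D_P(x_i)$. The supermartingale $\sum_P\ell_t(P)e^{S_t(P)/2}$ stays below $e^\beta$. Since $Z_t\ge1$, Jensen's inequality gives $\mathbb E_{\rho_t}S_t(P)\le2\beta$.

For each $P$, apply Lemma A.1 to $c_iD_P(x_{i+1})$, conditioning on $\mathcal G_i$. At an episode start $t>1$ we have $c_{t-1}=0$. Using $\gamma\ge1/2$,
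$$\sum_{i<t}\sum_a\int P^\star(s\mid x_i)\pi_i^+(a\mid s)D_P(s,a)\,ds\le4S_t(P)+8\beta .$$
By (A.1) and (a), $\sum_a\int N_tD_P\le8S_t(P)+24\beta$. Average over $\rho_t$ and use $f^2\le\mathbb E_{\rho_t}D_P$. ∎

The next lemma is the only place where low rank is used.

**Lemma A.3 (Finite total bonus).** Outside the discarded events, $\sum_{t=1}^\infty z_t=O(dA\beta/\eta)$.

*Proof.* Among the vectors $\phi^\star(x)$, choose a basis $\phi^\star(x^i)$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis [5]. Hence $\psi=2\sum_iP^\star(\cdot\mid x^i)$ satisfies $P^\star(\cdot\mid x)\le\psi$ for all $x$, and $\int\psi\le2d$.

Put $p_t=P^\star(\cdot\mid x_t)$ and $q_t=\min\{p_t,\widehat P_t(\cdot\mid x_t)\}$. On $\{\psi>0\}$, define
$$n_t(s,a)=\frac1{\psi(s)}\sum_{i<t}q_i(s)\pi_i^+(a\mid s),\qquad \varphi(n)=\min\Big\{1,\Big[\frac{40\beta}{\kappa n}-\kappa\Big]_+\Big\},\quad\varphi(0)=1.$$
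The increments of $n_t$ lie in $[0,1]$, and $N_t\ge\psi n_t$.

Let $\underline t$ be the start of the episode containing $t$. The set $\{\bar P(\cdot\mid x_t)>4p_t\}$ has $p_t$-mass at most $D_t$. Off this set, $z((x_t,s),a)\le\varphi(n_{\underline t}(s,a))$. Using (A.1) to replace $p_t$ by $q_t$, we obtain
$$\mathbb E[z_{t+1}\mid\mathcal G_t]\le D_t+2\widehat D_t+2\sum_a\int\psi\,(n_{t+1}-n_t)\,\varphi(n_{\underline t})\,ds.\tag{A.2}$$

For $v\in(0,1)$, we have $\varphi(n)>v$ exactly when $n<h(v):=40\beta/(\kappa(v+\kappa))$. Let $T(s,a,v)$ count the steps from the first $t$ with $n_{t+1}(s,a)\ge h(v)$ through the end of that episode. Set $T=0$ if there is no such $t$. Writing $\varphi$ as an integral of its level sets gives
$$\sum_t(n_{t+1}-n_t)\varphi(n_{\underline t})\le\int_0^1\big(h(v)+T(s,a,v)\big)\,dv.$$
Here $\int_0^1h=O(\beta/\eta)$.

Because $n_{t+1}$ is determined before $c_t$, each $T$ is dominated by a geometric variable of mean $H$. Thus $\mathbb Ee^{T/(2H)}\le2$. Average $T$ over $(s,a,v)$ with weight proportional to $\psi(s)$. By Jensen's and Markov's inequalities, this average is at most $2H(\beta+1)$, except with probability $e^{-\beta}$.

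Now sum (A.2), use Lemma A.2 and $H\le1/\eta$, and apply Lemma A.1. ∎

## B Planning Lemmas

**Lemma B.1 (Barrier).** The function $\operatorname{smax}$ is convex, monotone, and differentiable, and it commutes with adding constants. Its gradient is the maximizer $\pi$. If all the gaps $\mathrm{gap}_a=(\max q-q_a)/\Lambda$ are at most one, then
$$\pi_a\ge\frac{\eta}{A(\eta+\mathrm{gap}_a)},\qquad \max q-\Lambda\kappa\le\operatorname{smax}(q)\le\langle\pi,q\rangle .$$

*Proof.* The first claims follow from the definition and the uniqueness of the maximizer. Stationarity gives $\pi_a=\Lambda\eta/(A(\lambda-q_a))$ for some $\lambda>\max q$. Hence $\langle\pi,q\rangle=\lambda-\Lambda\eta$ and $\lambda\le\max q+\Lambda\eta$, which proves the bound on $\pi_a$.

The barrier term therefore lies in $[-\Lambda\eta\log(1+1/\eta),0]$. Finally, $\eta(1+\log(1+1/\eta))\le\kappa$ because $\kappa\le1/1500$. ∎

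**Lemma B.2 (Tangent certificates).** System (2) has a unique bounded solution. It is convex and continuously differentiable in $Y$, with slopes in $[0,2]$. Moreover $J(o,0)\le2$, and the gaps of $Q$ are at most one.

Define $G=W'$ and $R=[W-YW']_+$. Then $G\ge b_\tau$ and $R\le2$. If the search from $(o,Y)$ returns $y$ and the action distribution $\pi$, then
$$\begin{aligned}
R(o,Y)&\le\mathbb E_{a\sim\pi}\big[2z+r+\gamma\bar PR(\cdot,y)\big],\\
G(o,Y)&\le\mathbb E_{a\sim\pi}\big[2z+g+\gamma\bar PG(\cdot,y)\big]+[b_\tau(s)-J'(o,y)]_+,
\end{aligned}\tag{B.1}$$
where $\bar P$ averages over the next pair $((s,a),s')$.

*Proof.* The map on $U$ defined by (2) is a $\gamma$-contraction in the supremum norm. Consider the closed set of functions $U$ that are convex in $Y$, have slopes in $[0,2]$, and satisfy $U(\cdot,0)\le2$ and $U(\cdot,\xi)\ge-1$.

For such $U$, the function $Q$ is convex with slopes in $[0,2]$, and $Q(0)\le2$ and $Q(\xi)\ge-\gamma$. Its values at $Y$ lie in $[-1-2(\xi-Y),2+2Y]$, an interval of length $\Lambda$. By Lemma B.1 and $\Lambda\kappa\le1-\gamma$, the function $J$ has all the properties that define the set. Convexity of $J$ gives
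$$W(o,Y)=J(o,\xi)-\int_Y^\xi\max\{J'(o,y),b_\tau(s)\}\,dy,\tag{B.2}$$
so $W$ has these properties too. The set is therefore invariant and contains the fixed point.

Let $\chi\le2$ be the supremum of the jumps of $U'$. By the one-sided chain rule, the jumps of $J'$ are at most $\gamma\chi$. Neither (B.2) nor integration increases them. Thus $\chi\le\gamma\chi$, so $\chi=0$. Differentiable convex functions have continuous derivatives, taken one-sided at the endpoints.

By (B.2), $G\ge b_\tau$. By convexity, $W-YW'\le W(o,0)\le2$. The search point $y$ attains the minimum in (2). If $y>Y$, then $G=b_\tau\ge J'(o,y)$. In every case,
$$G=\max\{J'(o,y),b_\tau\},\qquad W-YG=J(o,y)-yG\le J(o,y)-yJ'(o,y).$$
Substitute $J'=\langle\pi,Q'\rangle$ and $J\le\langle\pi,Q\rangle$. Replace the next intercept by its positive part, and bound the factors $1-z$ by one. This gives (B.1). ∎

Let $Q^\circ,J^\circ,W^\circ$ solve (2) with $P^\star$, $0$, $\max$, and $b$ in place of $\bar P$, $z$, $\operatorname{smax}$, and $b_\tau$. These functions depend on $o$ only through $s$.

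**Lemma B.3 (Weak duality).** Every safe $\pi$ satisfies $V_r^\pi(s)+YV_g^\pi(s)\le W^\circ(s,Y)$. Moreover, $Q^\circ,W^\circ\in[0,1+Y]$.

*Proof.* Let $\chi\ge0$ be the smallest constant such that the first inequality holds with additive error $\chi$ for all safe $\pi$, $s$, and $Y$. Continuations of safe policies are safe. Hence, for $y\ge Y$,
$$V_r^\pi+YV_g^\pi\le V_r^\pi+yV_g^\pi-(y-Y)b\le J^\circ(s,y)-(y-Y)b+\gamma\chi.$$
Minimizing over $y$ gives $\chi\le\gamma\chi$. Nonnegativity follows because $\bar\pi$ is safe. The upper bounds follow from $W^\circ\le J^\circ$ and $r+Yg\le(1-\gamma)(1+Y)$. ∎

Define the error left uncovered by the bonus as $\nu(o)=\max_a[f(s,a)-z(o,a)]_+$.

**Lemma B.4 (Optimism).** In an episode satisfying Lemma A.2(c), for all $x,o,a,Y$,
$$\int P^\star(s\mid x)\,\nu(x,s)\,ds\le4\kappa+2D_{\bar P}(x),\tag{B.3}$$
$$Q(o,a,Y)\ge Q^\circ(s,a,Y)-\Lambda[f(s,a)-z(o,a)]_+-\tau(\xi-Y)-3\Lambda\omega .\tag{B.4}$$

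*Proof.* Write $p=\bar P(s\mid x)$. If $z=1$, then $[f-z]_+=0$. Otherwise, where $p>0$, the AM–GM inequality gives
$$f\le\frac{10\beta p}{\kappa\bar N}+\frac{\kappa\bar Nf^2}{40\beta p}\le z+\kappa+\frac{\kappa\bar Nf^2}{40\beta p}.$$
Lemma A.2(c) then yields $\int p\,\nu\le2\kappa$. Inequality (A.1) gives (B.3).

Let $\chi\ge0$ be the smallest constant such that $U(x,Y)\ge\bar PW^\circ(x,Y)-\tau(\xi-Y)-\chi$ everywhere. The bracket in the definition of $Q$ is at least $Q^\circ-(1+Y)f-\tau(\xi-Y)-\gamma\chi$. Also $2(1+Y)\ge Q^\circ+(1+Y)$. Combining these with weights $1-z$ and $z$,
$$Q\ge Q^\circ-\Lambda[f-z]_+-\tau(\xi-Y)-\gamma\chi .$$
Apply Lemma B.1 and minimize over $y$. Since $\tau(\xi-y)+\tau(y-Y)=\tau(\xi-Y)$,
$$W\ge W^\circ-\Lambda\nu-\Lambda\kappa-\tau(\xi-Y)-\gamma\chi.$$
Integrating against $\bar P$ gives $\chi\le3\Lambda\kappa+\gamma\chi$. Hence $\chi\le3\Lambda\omega$, which proves (B.4). ∎

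## C Final Aggregation

Define the failure of optimism at the realized state by
$$e_t=\Lambda^{-1}\Big[J^\circ(s_t,Y_t)-\tau(\xi-Y_t)-3\Lambda\omega-\max_aQ(o_t,a,Y_t)\Big]_+ .$$

**Lemma C.1 (Realized-state error).** In an episode satisfying Lemma A.2(c),
$$e_t\le\nu(o_t),\qquad e_t\le\eta+\frac A\eta\,\mathbb E_tD_t,\tag{C.1}$$
$$W(o_t,Y_t^-)\ge W^\circ(s_t,Y_t^-)-\Lambda(19\omega+e_t),\qquad [b_\tau(s_t)-J'(o_t,Y_t)]_+\le3e_t.\tag{C.2}$$

*Proof.* Suppose $e_t>0$, and let $a$ maximize $Q^\circ(s_t,\cdot,Y_t)$. By (B.4), $e_t+\mathrm{gap}_a\le[f(s_t,a)-z(o_t,a)]_+$. This proves the first bound. If $e_t\ge\eta$, Lemma B.1 gives
$$\mathbb E_tD_t\ge\pi_t(a)f(s_t,a)^2\ge\frac\eta A\,\frac{(e_t+\mathrm{gap}_a)^2}{\eta+\mathrm{gap}_a}\ge\frac\eta Ae_t,$$
which proves the second.

Lemma B.1 also gives
$$J(o_t,Y_t)\ge J^\circ(s_t,Y_t)-\tau(\xi-Y_t)-\Lambda(4\omega+e_t).$$
Subtract $(Y_t-Y_t^-)b_\tau$ and use $\tau\xi\le15\Lambda\omega$. This proves the first part of (C.2).

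The deficit in the second part is zero unless $Y_t=\xi$. In that case, Lemma B.3 applied to $\bar\pi$ gives $J^\circ(s_t,\xi)=W^\circ(s_t,\xi)\ge\xi(b+\theta)$. By convexity, $J(o_t,0)\le2$, and $4\Lambda\omega\le1$,
$$J'(o_t,\xi)\ge\frac{J(o_t,\xi)-2}{\xi}\ge b+\theta-\frac{3+\Lambda e_t}{\xi}\ge b+\frac\theta2-3e_t.$$
Since $\tau\le\theta/2$, the claim follows. ∎

Let $L=\lceil H\log(1/\omega)\rceil$, and define
$$X_t=\frac{4A}{\eta}\,\mathbb E_tD_t+\mathbb E_t\sum_{u=t}^{t+L-1}I_{t,u}(4z_u+10D_u).$$

**Lemma C.2 (Delivered values).** In an episode satisfying Lemma A.2(c),
$$V_g(t)\ge b(s_t)+4\omega-X_t,\qquad V_r(t)+Y_t^-V_g(t)\ge W^\circ(s_t,Y_t^-)-\Lambda(46\omega+2X_t).$$

*Proof.* The hypothesis is determined at the start of the episode, so it may be used inside $\mathbb E_t$ until the episode ends. Let
$$\Delta_t=\max\{0,\;R(o_t,Y_t^-)-V_r(t),\;G(o_t,Y_t^-)-V_g(t)\}\in[0,2].$$
Replacing $\bar P$ by $P^\star$ in (B.1) costs at most $2f_t$. Also $V_j(t)=\mathbb E_t[j(x_t)+c_tV_j(t+1)]$. Together with (C.2), these give
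$$\Delta_t\le\mathbb E_t[3e_t+2z_t+2f_t+c_t\Delta_{t+1}].$$

Unroll this inequality $L$ times. The remainder is at most $2\gamma^L\le2\omega$.

At $u=t$, use the second bound in (C.1) and $2f_t\le\omega+D_t/\omega$. They give $\mathbb E_t[3e_t+2f_t]\le4\omega+(4A/\eta)\mathbb E_tD_t$.

For $u>t$, the first bound in (C.1) gives $3e_u+2z_u+2f_u\le4z_u+5\nu(o_u)$. By (B.3),
$$\mathbb E_t[I_{t,u}\nu(o_u)]\le\mathbb E_t[I_{t,u-1}(4\kappa+2D_{u-1})].$$
The terms in $\kappa$ contribute at most $20\kappa H=20\omega$.

Therefore $\Delta_t\le26\omega+X_t$. The first claim follows from $G\ge b+30\omega$. The second follows from $R+YG\ge W$, (C.2), and $e_t\le\omega+X_t$. ∎

**Lemma C.3 (Summation).** Let $\mathcal B=dA\beta/\eta$. Outside the discarded events, $\sum_tX_t=O(L\mathcal B)$ and $\sum_kX_{t_k}=O(\mathcal B)$.

*Proof.* Lemmas A.2 and A.3 give $\sum_u(4z_u+10D_u)=O(\mathcal B)$. By Lemma A.2(b), the first term of $X_t$ sums to $O(AH\beta/\eta)$.

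For the second term, split the times into residue classes modulo $L$. Within a class the windows are disjoint. Each window sum is $\mathcal F_{t+L}$-measurable and at most $24L$. Apply Lemma A.1 to each class with confidence parameter $\beta+\log L$. The total is $O(L\mathcal B+L^2(\beta+\log L))$, which is $O(L\mathcal B)$ because $L\log L=O(1/\eta)$.

At episode starts, $D_t=\widehat D_t$. Lemmas A.1 and A.2(a) thus give $\sum_k\mathbb E_{t_k}D_{t_k}=O(\beta)$. The factors $I_{t_k,u}$ confine the windows to distinct episodes. Lemma A.1, applied over episodes, bounds their contribution by $O(\mathcal B+L\beta)=O(\mathcal B)$. ∎

**Proof of Theorem 3.1.** Suppose $X_t\le2\omega$. Lemmas C.2 and B.3 give $V_g(t)\ge b(s_t)$ and, for every safe $\pi$,
$$V_r(t)\ge V_r^\pi(s_t)+Y_t^-\big(V_g^\pi(s_t)-V_g(t)\big)-\epsilon .$$
This is (ii). It also gives (iii), because $Y_t^-=0$ at episode starts. Hence there are at most $\sum_tX_t/(2\omega)$ bad steps.

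At every step the violation is at most $X_t$. At every episode start the regret is at most $\epsilon+2\Lambda X_t$. Apply Lemma C.3 with $\Lambda=O(1/\theta)$, $L=O(H\iota)$, and $1/\eta=O(H\iota/(\theta\epsilon))$. ∎

**Proof of Corollary 3.2.** The first statement follows by substitution. For the second, take $g=0$, $b=-1$, and $\theta=1$. Let $\mathrm{adv}_u=V^\star(s_u)-Q^\star(x_u)\ge0$, and put
$$w_t=V^\star(s_t)-V_r(t)=\mathbb E_t\sum_{u\ge t}I_{t,u}\,\mathrm{adv}_u,\qquad v_t=[w_t-\epsilon]_+\in[0,1].$$
The suboptimality to be bounded equals $\mathbb E_t\sum_{u\ge t}\gamma^{u-t}\mathrm{adv}_u$. Splitting it by episodes bounds it by
$$w_t+\mathbb E_t\sum_{k:t_k>t}\gamma^{t_k-t}w_{t_k}\le3\epsilon+v_t+\mathbb E_t\sum_{k:t<t_k<t+L}v_{t_k}.$$
Here we used that each future step starts an episode with probability $1-\gamma$, and that $\gamma^L\le\epsilon$.

Outside the discarded events, $v_t\le2\Lambda X_t$. Lemma C.3 and its residue-class argument show that the last two terms sum over $t$ to $O(L\mathcal B)$. Their sum therefore exceeds $\epsilon$ at most $O(L\mathcal B/\epsilon)$ times. ∎

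## D Proof of the Minimax Lower Bound

### D.1 Construction

Let $B$ be the largest power of two with $2B+2\le d$. Put $A'=\lfloor A/2\rfloor-1$, $p=1/(HA')$, and $\alpha=10^5\theta\epsilon\le1/2$. An action consists of a *mode* in $\{0,1\}$ and an index $a\in\{0,\dots,A'\}$. If $A$ is odd, duplicate one action.

The states are a hub, the internal nodes of a complete binary tree with $B$ leaves, two outcomes $\oplus$ and $\ominus$, and contexts $(i,\sigma)$. Here $i\in[B]$ and $\sigma\in\{-1,0,1\}^{m\times A'}$. A *fresh* $\sigma$ has independent symmetric entries, each nonzero with probability $p$.

The run begins at the hub, which moves to the root with probability $1-\gamma$ and otherwise stays. Every other state moves to the hub with probability $1-\gamma$. With the remaining probability, model $(I,j)\in[B]\times[m]$ behaves as follows.

- A tree node moves to the child given by the parity of $a$. Reaching leaf $i$ means entering a fresh context $(i,\sigma)$.
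- At $(i,\sigma)$, index $0$ draws a fresh context with the same $i$.
- At $(i,\sigma)$, an index $a\ge1$ is a *pull*, with *score* $\sigma_{j,a}\mathbf 1\{i=I\}$. It leads to $\oplus$ with probability $(1+\alpha\cdot\text{score})/2$, and otherwise to $\ominus$.
- Outcomes stay where they are.

Every transition is a mixture of $2B+2$ fixed distributions, so the rank is at most $d$.

Let $g_0/(1-\gamma)$ equal $1/2$ at $\oplus$, $0$ at $\ominus$, and $1/4$ elsewhere. Set
$$r=(1-\gamma)\cdot\text{mode},\qquad g=g_0+\theta(1-\gamma)(1-\text{mode}).$$
Let $v^\star$ be the optimal $g_0$-value of the hub, which by symmetry is the same in all models. Set $b=v^\star$ at the hub and $b=-1$ elsewhere. A $g_0$-optimal policy in mode $0$ has margin $\theta$.

### D.2 Few Models Can Be Served at Once

At a hub step,
$$V_{g_0}(t)=\frac14+\frac{\gamma^2}{4(1+\gamma)}\,\alpha S(t),$$
where $S(t)$ is the expected total score in the rest of the episode. The coefficient of $\alpha S(t)$ is at least $1/24$. Let $S^\star$ be the optimal expected score.

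The root is reached within the episode with probability $\gamma/(1+\gamma)\in[1/3,1/2]$. A policy that knows the model then reaches leaf $I$ with probability at least $\gamma^{2H}\ge1/16$. Each context offers a score of $+1$ with probability at least $1/(4H)$, so waiting for one succeeds with probability at least $1/9$. Hence $S^\star\ge1/432$.

Fix $I$. Let $u_j(t)$ be the learner's expected score for $(I,j)$ during its next excursion from the hub within the episode. An excursion contains at most one pull, so $u_j(t)$ is the same function of the history in every model. Moreover, $S(t)\le u_j(t)+S^\star/2$.

Suppose $u_j(t)\le c_1:=1/1728$. Then $V_{g_0}(t)\le v^\star-2\theta\epsilon$ in model $(I,j)$, and we claim that the step is bad. Since $V_g(t)=V_{g_0}(t)+\theta(1-V_r(t))$, safety forces $V_r(t)\le1-2\epsilon$. Consider a $g_0$-optimal policy that uses mode $1$ with probability $V_r(t)+2\epsilon$. It is safe, has utility at least $V_g(t)$, and earns $2\epsilon$ more reward. Thus (ii) fails.

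Let $\mathcal J_t=\{j:u_j(t)>c_1\}$. At most $H$ fresh contexts remain in the episode in expectation. By Cauchy–Schwarz,
$$c_1|\mathcal J_t|\le\Big(\mathbb E_t\sum_{\text{contexts}}\sum_a\Big(\sum_{j\in\mathcal J_t}\sigma_{j,a}\Big)^2\Big)^{1/2}\le\sqrt{HA'p\,|\mathcal J_t|}.$$
Therefore
$$|\mathcal J_t|\le c_1^{-2}.\tag{D.1}$$

### D.3 The True Model Is Not Found

Set
$$n=\Big\lfloor\frac{\log m}{16\alpha^2}\Big\rfloor,\qquad \ell=n\alpha^2,\qquad M=\Big\lfloor\frac n{4p}\Big\rfloor,\qquad T=\Big\lfloor\frac{HBM}{10}\Big\rfloor.$$
Then $T\asymp dAH^2\log m/(\theta\epsilon)^2$ and $e^{4\ell}\le m^{1/4}$. For $C$ large, $T\le m^{1/4}/2$, and both $\ell$ and $T/H$ exceed any fixed constant. Consider only the first $T$ steps.

Let $\mathbb P_0$ be the law when all pulls are unbiased. The expected number of hub exits is at most $T/H$. By Markov's inequality we can therefore fix $I$ such that the event $\mathcal E$ of more than $M$ pulls at leaf $I$ has $\mathbb P_0(\mathcal E)\le1/10$.

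Let $k_j$ count the pulls with nonzero score for $(I,j)$. Let $\mathbb Q_j$ follow model $(I,j)$ until $k_j=n$, and use unbiased pulls afterward. Write $\mathcal L_j$ for its likelihood-ratio process against $\mathbb P_0$. The process $\mathcal L_j^2(1+\alpha^2)^{-\min(k_j,n)}$ is a $\mathbb P_0$-supermartingale, so
$$\mathbb E_0\mathcal L_j^2\le e^\ell.\tag{D.2}$$

*The leaf is not detected.* The martingale $\bar{\mathcal L}=m^{-1}\sum_j\mathcal L_j$ changes only at pulls at leaf $I$. Its increment is zero or $\pm\alpha m^{-1}\sum_j\mathcal L_j\mathbf 1\{k_j<n\}\sigma_{j,a}$. The weights in this sum are fixed before $\sigma$ is drawn. Bound the square for the chosen $a$ by the sum over all $a$, and use $A'p\le1$ and (D.2). This gives $\mathbb E_0(\bar{\mathcal L}-1)^2\le Te^\ell/m$. Consequently $m^{-1}\sum_j\mathbb Q_j(\mathcal E)\le1/5$.

*The truncation is rarely reached.* Let $E_j$ be the event that $k_j$ reaches $n$ within the first $M$ pulls at leaf $I$. Put
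$$\lambda=4\alpha^2\le1,\qquad w_j=e^{\lambda\min(k_j,n)}\le m^{1/4},\qquad \Phi=m^{-1}\sum_jw_j.$$
A pull at leaf $I$ raises $\Phi$ to at most $(1+2\lambda p)\Phi+2\zeta$, where
$$\zeta=\max_a\Big|m^{-1}\sum_jw_j(|\sigma_{j,a}|-p)\Big|.$$
For each fresh context, summing variances over $a$ gives $\mathbb E\zeta\le m^{-1/4}$. Stop at the $M$-th pull at leaf $I$ or at time $T$, and sum $\zeta$ over all contexts seen. Then
$$\mathbb E_0\Phi\le e^{2\lambda pM}(1+2Tm^{-1/4})\le2e^{2\ell}.$$
On $E_j$ we have $w_j=e^{4\ell}$. Hence $m^{-1}\sum_j\mathbb P_0(E_j)\le2e^{-2\ell}$.

*The true index is rarely served.* Let $F_j$ be the event that $j\in\mathcal J_t$ at some hub step. By (D.1), $m^{-1}\sum_j\mathbb P_0(F_j)\le T/(c_1^2m)$. Cauchy–Schwarz and (D.2) give
$$m^{-1}\sum_j\mathbb Q_j(E_j\cup F_j)\le\Big(2e^{-\ell}+\frac{e^\ell T}{c_1^2m}\Big)^{1/2}\le\frac1{10}.$$

*The hub is visited often.* Under every law, the hub indicator is a two-state chain that flips with probability $1/H$. The number of hub steps has mean at least $T/2$ and variance at most $TH/4$. It falls below $T/4$ with probability at most $4H/T\le1/10$.

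Thus for some $j$, with $\mathbb Q_j$-probability at least $1/2$, there are at least $T/4$ hub steps and none of $\mathcal E,E_j,F_j$ occurs. On this event $k_j<n$ throughout, so the event has the same probability in model $(I,j)$. All these hub steps are bad.

For the unconstrained statement, use $g_0$ as the reward and $\alpha=10^5\epsilon$. A single-trajectory learner is a learner that ignores the coins $c_t$, so $V_{g_0}(t)$ is its discounted value. Any random bits of its own can be added to the history without changing the proof. At each of the hub steps above it is at least $2\epsilon$ below optimal. ∎

## E Proof of the Separation

The construction hides one exceptional context, as in [11], at the start of a chain. The states are $(j,i)\in[m]\times[n]$ and two absorbing outcomes $\oplus$ and $\ominus$. Episodes start at $(j,1)$ with $j$ uniform. Let $v_i=(n+1-i)/(2n)$.

At $(j,i)$, the action *stop* leads to $\oplus$ with probability $v_i$, and otherwise to $\ominus$. The action *go* leads to $(j,i+1)$, or to $\ominus$ if $i=n$. This defines $P_0$. For $J\in[m]$, model $P_J$ differs only in that *go* at $(J,n)$ leads to $\oplus$.

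Set $r=g=(1-\gamma)\mathbf 1\{s=\oplus\}$ and $b(j,i)=\gamma v_i-\theta$, with $b=-1$ at the outcomes. Always stopping has margin $\theta$. Call an episode *complete* if it plays *go* at level $n$.

**Parts (a) and (c).** In $P_J$, always going from $(J,1)$ is safe and has value $\gamma^n\ge7/8$. Stopping earns at most $1/2$. Hence a start at $(J,1)$ that satisfies (iii) has completion probability at least $1/4$.

Let $K=10m(N+10)$. Let $F_J$ be the event that at least $N+10$ of the first $K$ episodes start at $(J,1)$ and none of those is complete. The two models agree on this event, so
$$P_0(F_J)=P_J(F_J)\le0.1+(3/4)^{10}\le0.2.$$
By Markov's inequality for the waiting time, fewer than $N+10$ episodes start at $(J,1)$ with probability at most $0.1$.

Let $\mathcal O$ be the event of at most $N$ failures under $P_0$. For each $J$, with $P_0$-probability at least $0.6$, the event $\mathcal O$ holds and some episode from $(J,1)$ is complete. Summing over $J$,
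$$\mathbb E_0\big[\mathbf 1_{\mathcal O}\cdot\#\{\text{complete episodes among the first }K\}\big]\ge0.6m.$$
For $n=1$, every transition is supported on the two outcomes, and this proves (c).

In $P_0$, choosing *go* at $(j,i)$ yields utility at most $\gamma v_{i+1}=\gamma v_i-\gamma/(2n)$. A safe step therefore plays *go* with probability at most $4n\theta$. The expected number of complete episodes with no unsafe step is thus at most $K(4n\theta)^n$. On $\mathcal O$, at most $N$ other episodes are complete. Hence
$$0.6m\le N+10m(N+10)(4n\theta)^n.$$
One of the two terms on the right is at least $0.3m$, which proves (a).

**Part (b).** At each start, play *go* with probability $\theta$ and, having done so, keep going. Once an exceptional context is found, always go there. Every start satisfies (i). Every start at an ordinary context loses at most $\theta\le\epsilon$ and so satisfies (iii). Each start at the exceptional context reveals it with probability at least $7\theta/8$. With probability at least $1-\delta$, it is therefore found within $O(\theta^{-1}\log(2/\delta))$ such starts. ∎
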